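\documentclass[a4paper,11pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{mathrsfs}
\usepackage{enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{defn}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem*{notation}{Notation}

\newcommand{\C}{\mathscr{C}}
\newcommand{\disth}{d_{\scriptscriptstyle{\mathrm{H}}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Com}{\mathbb C}
\newcommand{\proba}{\mathbb P}
\newcommand{\IFS}{\mathcal S}
\newcommand{\U}{\mathcal U}
\newcommand{\F}{\mathcal F}
\newcommand{\Hol}{\mathcal O_{\mathbb R}}
\DeclareMathOperator{\capa}{Cap}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{{\bf $\eps$-Distortion Complexity and Capacity\\ for Analytic Cantor Sets in $\R^d$}}
\author{Claude}
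\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the length of the shortest program which draws, at precision
$\eps$ in Hausdorff distance, a Cantor set $\C\subset\R^d$ generated by
finitely many contracting analytic embeddings with disjoint images. The
maps are holomorphic in a fixed bounded convex domain
$\Omega\subset\Com^d$, symmetric about $\R^d$. For almost every such
system, with respect to a Gaussian measure, we prove that this length is
asymptotic to an explicit multiple of
$\capa(\C,\Omega)(\log\eps^{-1})^{d+1}$, where $\capa$ is the
Monge--Amp\`ere capacity. This capacity is almost surely positive,
however small the dimension of $\C$. The proof rests on two properties of
those Cantor sets of this class which lie in no analytic hypersurface.
They are not pluripolar, and, among nearby systems, each determines the
restriction to itself of its generating maps, with a Lipschitz bound.

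\bigskip

\noindent {\bf keywords}: Kolmogorov complexity, analytic iterated
function system, Monge--Amp\`ere capacity, pluripolar sets, collage
theorem, $\eps$-entropy.
\end{abstract}

\section{Introduction}

The usual way to draw the attractor of an iterated function system (IFS)
is to store the maps and iterate them \cite{barnsley}. This may be
wasteful, because the attractor depends only on the values of the maps on
a very thin set. One may therefore ask how much of the information
contained in an IFS is present in a picture of its attractor. For
instance, a typical analytic function of $d$ variables costs
$const\times(\log\eps^{-1})^{d+1}$ bits at precision $\eps$. Does an
analytic Cantor set in $\R^d$ cost as much, even when its dimension is
close to zero? If so, which feature of the set gives the constant?

The cost of a picture is measured by the $\eps$-distortion complexity of
Bonanno, Chazottes and Collet \cite{BCC}. It is the number of bits of the
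shortest program whose output is a finite set within Hausdorff distance
$\eps$ of the given one.

In this article we answer both questions for IFS's made of $m\ge2$
contracting analytic embeddings with disjoint images, which extend
holomorphically to a bounded convex domain $\Omega\subset\Com^d$
symmetric about $\R^d$. The maps need not be conformal. For almost every
such IFS, with respect to a natural Gaussian measure, the complexity of
the Cantor set $\C$ is asymptotic to
$$
\frac{m\,d\,\capa(\C,\Omega)}{(2\pi)^d\,(d+1)!\,\log 2}\
(\log\eps^{-1})^{d+1},
$$
and the capacity $\capa(\C,\Omega)$ is positive. No IFS of the class has
a larger leading coefficient than this formula gives. We also obtain the
exact asymptotics of the $\eps$-entropy of suitable bounded families of
such sets. Finally, for strong contractions of the line with bounded
distortion and gaps bounded below, we compute the capacity to leading
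order. It is not comparable to the dimension.

The lower bound requires two facts which may be of independent interest.
Both concern Cantor sets of the above class lying in no analytic
hypersurface. First, a bounded holomorphic function which is small on the
Cantor set is almost as small near it. Second, the Hausdorff distance
between the attractors of two nearby IFS's is comparable to the uniform
distance between the maps on the attractor. On the line one can compare
two Cantor sets by matching the endpoints of their gaps, as in \cite{BCC}.
For non-conformal maps in higher dimension we use the first fact instead.

For analytic IFS's on the line, the upper bound
$const\times(\log\eps^{-1})^2$ was proved in \cite{BCC}. The closest work
to ours is by Collet \cite{collet}, who constructed by Lagrange
interpolation some analytic Cantor sets on the line with a lower bound of
the same order and a different constant. He asked whether the dimension
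appears in the prefactor, and suggested looking at higher dimensions. He
also doubted that the lower bound is prevalent or generic in the space of
IFS's. Remarks \ref{rem:collet} and \ref{rem:dim} address these points.
We know of no earlier asymptotic formula for the complexity of typical
analytic Cantor sets, even on the line, and of no lower bound of order
$(\log\eps^{-1})^{d+1}$ for $d\ge2$.

Capacity enters through Kolmogorov's problem on the $\eps$-entropy of
bounded holomorphic functions. It was solved in one variable by Erokhin,
Babenko, Levin, Tikhomirov and Widom, and in several variables by
Zakharyuta and Nivoche. We use the version of Bandtlow and Nivoche
\cite{BN}, where this history can be found. The link between entropy and
complexity of functions goes back to \cite{asarin}. In one complex
variable, estimates like our first fact are known: see \cite{BV} for the
middle third set, and \cite{stankewitz} for the uniform perfectness of
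conformal attractors. Geometric sufficient conditions in $\Com^d$ are
given in \cite{siciak}. Our proof borrows from \cite{LM} the idea of
making a doubling index decrease from scale to scale. We obtain the
decrease from Siu's theorem on Lelong numbers.

Section \ref{definition} contains the definitions and the statements. All
proofs are given in Section \ref{allproofs}.

\section{Definitions and results}\label{definition}

We fix a universal Turing machine and recall the definition of \cite{BCC}.

\begin{defn}
For a non-empty compact set $\C\subset\R^d$ and $\eps>0$, the
$\eps$-distortion complexity $\Delta(\C,\eps)$ is the least length of a
binary program whose output is a finite set $F\subset\mathbb Q^d$ with
$\disth(F,\C)<\eps$. Here $\disth$ is the Hausdorff distance.
\end{defn}

\begin{notation}
Norms on $\R^d$ and $\Com^d$ are Euclidean, $B(x,r)$ is an open ball of
$\Com^d$, and $\log$ is the natural logarithm. We put
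$\|f\|_E=\sup_E|f|$. For a tuple of maps $\Phi=(\phi_i)$ we put
$\|\Phi\|_E=\max_i\|\phi_i\|_E$. As $\eps\to0$, $f\preccurlyeq g$ means
$f=O(g)$, and $f\sim g$ means $f/g\to1$.
\end{notation}

Let $d\ge1$ and $m\ge2$. Let $A\subset\R^d$ be compact and convex, with
non-empty interior. We call $\Omega\subset\Com^d$ \emph{admissible} if it
is open, bounded, convex, invariant under complex conjugation, and
contains $A$. We fix such a domain. Let $\Hol(\Omega)$ be the space of
holomorphic functions on $\Omega$ which are real on $\Omega\cap\R^d$,
with the topology of locally uniform convergence. We regard an element of
$X=\Hol(\Omega)^{md}$ as a tuple $\Phi=(\phi_1,\dots,\phi_m)$ of maps from
$\Omega$ to $\Com^d$.

\begin{defn}
We denote by $\IFS=\IFS(\Omega)$ the set of $\Phi\in X$ such that
\begin{enumerate}[(i)]
\item each $\phi_i$ is injective on $A$ and maps $A$ into its interior;
\item at each point of $A$, the derivative $\phi_i'$ is invertible and has
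operator norm less than $1$;
\item the sets $\phi_1(A),\dots,\phi_m(A)$ are pairwise disjoint.
\end{enumerate}
\end{defn}

This is a non-empty open subset of $X$. If in (i) one only has
$\phi_i(A)\subset A$, it suffices to enlarge $A$ slightly. For a word
$w=w_1\dots w_n$ of length $|w|=n$ in the letters $1,\dots,m$, we write
$\phi_w=\phi_{w_1}\circ\dots\circ\phi_{w_n}$. The Cantor set generated by
$\Phi\in\IFS$ is
$$
\C_\Phi=\bigcap_{n\ge1}\ \bigcup_{|w|=n}\phi_w(A),
\qquad\text{so that}\qquad \C_\Phi=\bigcup_{i=1}^m\phi_i(\C_\Phi).
$$
We say that $\Phi$ is \emph{degenerate} if some non-zero real analytic
function on a connected neighbourhood of $A$ vanishes on $\C_\Phi$. By
Lemma \ref{lem:deg} below, this means that $\C_\Phi$ lies in an analytic
hypersurface. It never happens when $d=1$.

We need two notions of pluripotential theory \cite{BT,klimek}. A set is
\emph{pluripolar} if some plurisubharmonic (psh) function
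$u\not\equiv-\infty$ on $\Com^d$ equals $-\infty$ on it. By Josefson's
theorem this is a local property. The \emph{capacity} of a compact set
$E\subset\Omega$ is
$$
\capa(E,\Omega)=\sup\Big\{\int_E(dd^cu)^d\ :\ u\text{ psh on }\Omega,\
0<u<1\Big\},\qquad dd^c=2i\partial\bar\partial .
$$
It is finite, and it vanishes exactly when $E$ is pluripolar. For $d=1$ it
is the classical capacity of the condenser $(E,\Omega)$. We set
\begin{equation}\label{kappa}
\kappa(E,\Omega)=\frac{m\,d\,\capa(E,\Omega)}{(2\pi)^d\,(d+1)!\,\log2},
\qquad \kappa(\Phi)=\kappa(\C_\Phi,\Omega).
\end{equation}

The Cantor set of a degenerate IFS is pluripolar. Our first result is a
quantitative converse.

\begin{thm}\label{thm:small}
Let $\Phi^0\in\IFS$ be non-degenerate. There are a neighbourhood
$\U\subset\IFS$ of $\Phi^0$, a convex open set $U$ with
$A\subset U\Subset\Omega$, and constants $C,\alpha>0$ with the following
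property. If $\Phi\in\U$, and $u\le0$ is psh on $U$ with
$u\not\equiv-\infty$, then $\sup_{\C_\Phi}u>-\infty$ and
\begin{equation}\label{small}
u(z)\le\big(1-C\dist(z,\C_\Phi)^\alpha\big)\,\sup_{\C_\Phi}u
\qquad\forall\ z\in U.
\end{equation}
In particular, the non-degenerate IFS's form an open set, and
$\kappa(\Phi)>0$ if and only if $\Phi$ is non-degenerate.
\end{thm}

The next result says that, locally, a picture of the Cantor set determines
the maps on it.

\begin{thm}\label{thm:stab}
Let $\Phi^0\in\IFS$ be non-degenerate. There are a neighbourhood
$\U\subset\IFS$ of $\Phi^0$ and $\rho<1$ such that, for all
$\Phi,\Psi\in\U$,
\begin{equation}\label{stab}
(1-\rho)\,\disth(\C_\Phi,\C_\Psi)\ \le\ \|\Phi-\Psi\|_{\C_\Phi}\ \le\
4\,\disth(\C_\Phi,\C_\Psi).
\end{equation}
\end{thm}

\begin{remark}
The first inequality follows from the collage theorem \cite{barnsley}. The
anti-collage inequality of \cite{VS} bounds the Hausdorff distance between
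$\C_\Phi$ and $\bigcup_i\psi_i(\C_\Phi)$. The second inequality in
\eqref{stab} bounds the displacement of each point. It therefore rules out
perturbations which slide the Cantor set along itself.
\end{remark}

We now define random IFS's. Let $(e_j)$ be an orthonormal basis of the
real Hilbert space $H=\Hol(\Omega)\cap L^2(\Omega)$, and let $(\xi_j)$ be
independent standard real Gaussian variables. The series
$Z=\sum_j\xi_je_j$ converges almost surely in $\Hol(\Omega)$. Its
covariance is the Bergman kernel of $\Omega$, so its law does not depend
on the basis. Fix any $\Theta\in X$, and let $\proba$ be the law on $X$
obtained by adding independent copies of $Z$ to the $md$ components of
$\Theta$. Since $\Omega$ is bounded and convex, real polynomials belong to
$H$ and are dense in $\Hol(\Omega)$. Hence every non-empty open subset of
$X$ has positive measure. We refer to \cite{bogachev} for Gaussian
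measures.

The following theorem is the main result.

\begin{thm}\label{thm:main}
For every $\Phi\in\IFS$,
\begin{equation}\label{main-1}
\limsup_{\eps\to0}\frac{\Delta(\C_\Phi,\eps)}{(\log\eps^{-1})^{d+1}}
\le\kappa(\Phi),
\end{equation}
and $\Delta(\C_\Phi,\eps)\preccurlyeq(\log\eps^{-1})^d$ if $\Phi$ is
degenerate. Moreover, $\proba$-almost every $\Phi\in\IFS$ is
non-degenerate and satisfies
\begin{equation}\label{main-2}
\lim_{\eps\to0}\frac{\Delta(\C_\Phi,\eps)}{(\log\eps^{-1})^{d+1}}
=\kappa(\Phi)>0 .
\end{equation}
For $\Phi$ in a residual subset of $\IFS$, the upper limit of this ratio
is $\kappa(\Phi)>0$ and its lower limit is $0$.
\end{thm}

If the maps are $\rho$-Lipschitz on $A$, the upper box counting dimension
of $\C_\Phi$ is at most $\log m/\log\rho^{-1}$. Thus the exponent $d+1$ is
typical even among Cantor sets of arbitrarily small dimension.

\begin{remark}\label{rem:collet}
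As $\Theta$ is arbitrary, \eqref{main-2} is prevalent in $\IFS$ in the
sense of \cite{HSY}. For $d=1$, it is suggested in
\cite[Section 5.1]{collet} that the analytic IFS's with
$\Delta\preccurlyeq(\log\eps^{-1})^{2-\delta}$ for some $\delta>0$ might
form a set of second category. In the space $\IFS$, they form a set which
is both meagre and null.
\end{remark}

We can also count the Cantor sets which are distinguishable at precision
$\eps$.

\begin{thm}\label{thm:count}
Let $\mathcal V\subset X$ be open and let $Q>0$. Assume that
$\F=\{\Phi\in\mathcal V:\|\Phi\|_\Omega<Q\}$ is non-empty and that its
closure in $X$ is contained in $\IFS$. Let $\mathcal N(\eps)$ be the
largest number of sets $\C_\Phi$, $\Phi\in\F$, at mutual Hausdorff
distances greater than $\eps$. Then
$$
\lim_{\eps\to0}\frac{\log_2\mathcal N(\eps)}{(\log\eps^{-1})^{d+1}}
=\sup_{\Phi\in\F}\kappa(\Phi)\in(0,\infty).
$$
\end{thm}

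Our last result evaluates $\kappa$ for thin Cantor sets on the line.

\begin{thm}\label{thm:thin}
Let $d=1$ and $K>1$. Let $\Phi\in\IFS$ and $a_1,\dots,a_m>0$ satisfy
$K^{-1}e^{-a_i}\le|\phi_i'|\le Ke^{-a_i}$ on $A$, and assume that the
intervals $\phi_i(A)$ are at mutual distances at least $1/K$. Let $c>0$ be
the solution of
\begin{equation}\label{electric}
\sum_{i=1}^m\frac1{1+c\,a_i}=1 .
\end{equation}
Then, as $a=\min_ia_i\to\infty$,
$$
\kappa(\Phi)=\frac{m\,c}{2\log2}\,\big(1+O(1/a)\big),
$$
where the implied constant depends only on $A$, $\Omega$, $m$ and $K$.
\end{thm}

\begin{remark}\label{rem:dim}
For affine maps with ratios $e^{-a_i}$, the dimension $D$ solves Moran's
equation $\sum_ie^{-Da_i}=1$. Equation \eqref{electric} has $1/(1+x)$ in
place of $e^{-x}$, and gives $c=(a_1a_2)^{-1/2}$ when $m=2$. For
$(a_1,a_2)=(n^4,n^4)$, both $D$ and $\kappa$ are of order $n^{-4}$. For
$(a_1,a_2)=(n,n^5)$, $D$ is of order $n^{-5}\log n$ and $\kappa$ is of
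order $n^{-3}$. These estimates persist under small perturbations, and
\eqref{main-2} holds for almost all of them. A typical Cantor set of the
second kind thus has a much smaller dimension, and a much larger
complexity, than one of the first kind.
\end{remark}

\section{Proofs}\label{allproofs}

We begin with four lemmas which serve in several places. We write
$L=\log\eps^{-1}$ and $U_r=\{z\in\Com^d:\dist(z,A)<r\}$. The sets $U_r$
are convex.

\begin{lemma}\label{lem:unif}
Each $\Phi^0\in\IFS$ has a neighbourhood $\U\subset\IFS$ for which there
are constants $r_0,g>0$ and $0<\sigma<\rho<1$, with
$U_{r_0}\Subset\Omega$, such that the following holds for all
$\Phi,\Psi\in\U$, all $r\le r_0$ and all words $w$ of length $n\ge1$.
\begin{enumerate}[(a)]
\item On $U_{r_0}$, the map $\phi_w$ is $\rho^n$-Lipschitz and locally
biholomorphic, and $\phi_w(U_r)\subset U_{\rho^nr}$.
\item $\phi_w(B(x,r))\supset B(\phi_w(x),\sigma^nr)$ for all $x\in A$.
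\item The distance from $\phi_w(\C_\Phi)$ to the rest of $\C_\Phi$ is at
least $g\sigma^n$.
\item $(1-\rho)\,\disth(\C_\Phi,\C_\Psi)\le\|\Phi-\Psi\|_{\C_\Phi}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $r_0$ and $\U$ small, we have $\|\phi_i'\|\le\rho<1$ on $U_{r_0}$, and
$(\phi_i')^{-1}$ and $\phi_i''$ are uniformly bounded there. This gives
(a), and (b) follows from the inverse function theorem and induction.
After decreasing $\sigma$ and $\U$, we have
$|\phi_i(x)-\phi_i(y)|\ge\sigma|x-y|$ on $A$, and the sets $\phi_i(A)$ are
at mutual distances at least some $g>0$. This gives (c). Finally,
comparing both Cantor sets with $\bigcup_i\psi_i(\C_\Phi)$, we get
\begin{equation}\label{collage}
\disth(\C_\Phi,\C_\Psi)\le\|\Phi-\Psi\|_{\C_\Phi}
+\rho\,\disth(\C_\Phi,\C_\Psi),
\end{equation}
which is (d).
\end{proof}

Inequality \eqref{collage} holds for any two $m$-tuples of
$\rho$-Lipschitz self-maps of a compact set. By (d), $\C_\Phi$ depends
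continuously on $\Phi$.

\begin{lemma}\label{lem:deg}
Let $\Phi\in\IFS$. If a non-zero holomorphic function on a ball $B$
centred on $\C_\Phi$ vanishes on $\C_\Phi\cap B$, then $\Phi$ is
degenerate. If $\Phi$ is degenerate, then some real analytic function near
$A$ vanishes on $\C_\Phi$ and has no critical point in $A$.
\end{lemma}

\begin{proof}
Let $f$ be the function on $B$. Choose $w$ with $\phi_w(U_{r_0})\subset B$.
Then $f\circ\phi_w$ is non-zero and vanishes on $\C_\Phi$. The real or the
imaginary part of its restriction to $\R^d$ shows that $\Phi$ is
degenerate.

Now let $f$ be a non-zero real analytic function, on a connected
neighbourhood of $A$, which vanishes on $\C_\Phi$. Not all its partial
derivatives vanish identically on $\C_\Phi$. Replacing $f$ by one of them
if necessary, we may assume that $f=0$ on $\C_\Phi$ and $\nabla f(x)\ne0$
for some $x\in\C_\Phi$. Then take $f\circ\phi_w$, where $w$ is long and
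$x\in\phi_w(A)$.
\end{proof}

The capacity $\capa(E,\Omega)$ increases with $E$, decreases with
$\Omega$, and is continuous along decreasing sequences of compact sets
\cite{BT}. Hence it is upper semicontinuous in $E$ for the Hausdorff
distance. To vary the domain, fix $x_*$ in the interior of $A$, put
$\Omega_t=x_*+t(\Omega-x_*)$, and choose $t_0<1$ with
$A\subset\Omega_{t_0}$.

\begin{lemma}\label{lem:dilate}
For compact $E\subset A$ and $t_0<s<t$,
$$
\capa(E,\Omega_t)\le\capa(E,\Omega_s)\le
\Big(\frac{t-t_0}{s-t_0}\Big)^d\capa(E,\Omega_t).
$$
\end{lemma}

\begin{proof}
Let $\chi$ be the convex gauge function with $\Omega_t=\{\chi<t\}$, and
let $\ell=(\chi-t_0)/(s-t_0)$. Let $u$ be psh on $\Omega_s$ with $0<u<1$.
The function equal to $\max(u,\ell)$ on $\Omega_s$ and to $\ell$ elsewhere
is psh on $\Omega_t$. It lies between $0$ and $(t-t_0)/(s-t_0)$, and it
equals $u$ near $E$. This proves the second inequality. The first one is
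monotonicity.
\end{proof}

We shall use the solution of Kolmogorov's problem in the following form.
Let $\Omega'\subset\Com^d$ be a strictly hyperconvex domain, for instance
a bounded convex one, and let $E\subset\Omega'$ be compact and not
pluripolar. Let $\mathcal B$ be the set of holomorphic functions on
$\Omega'$ bounded by $1$. Let $H_\eps$ be the logarithm of the least
number of sets of $\|\cdot\|_E$-diameter at most $2\eps$ which cover
$\mathcal B$. Then
\begin{equation}\label{kolmogorov}
H_\eps\sim\frac{2\,\capa(E,\Omega')}{(2\pi)^d\,(d+1)!}\,L^{d+1}.
\end{equation}
This is \cite[Theorem 1.1]{BN}, combined with the equivalence between the
asymptotics of widths and of entropy \cite{zak}; see
\cite[Section 1.2]{BN}.

\begin{lemma}\label{lem:entropy}
Let $\Omega'$ be admissible, let $E\subset A$ be compact and not
pluripolar, and let $Q>0$. Let $M(\eps)$ be the largest number of
functions in $\Hol(\Omega')$, bounded by $Q$, at mutual
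$\|\cdot\|_E$-distances greater than $\eps$. Then
$$
md\,\log_2M(\eps)\sim\kappa(E,\Omega')\,L^{d+1}.
$$
A family of tuples $\Phi\in\Hol(\Omega')^{md}$ with
$\|\Phi\|_{\Omega'}\le Q$, at mutual $\|\cdot\|_E$-distances greater than
$\eps$, has at most $2^{(\kappa(E,\Omega')+o(1))L^{d+1}}$ elements.
\end{lemma}

\begin{proof}
Let $\mathcal B_\R=\mathcal B\cap\Hol(\Omega')$. Splitting $f$ by means of
the involution $f\mapsto\overline{f(\bar z)}$, we get
$$
\tfrac12(\mathcal B_\R+i\mathcal B_\R)\subset\mathcal B\subset
\mathcal B_\R+i\mathcal B_\R .
$$
Since $E$ is real, $\|f_1+if_2\|_E$ is within a factor $2$ of
$\max(\|f_1\|_E,\|f_2\|_E)$ for $f_1,f_2\in\Hol(\Omega')$. Multiplying
$\eps$ by a constant does not change the right-hand side of
\eqref{kolmogorov} to leading order. Hence $\log M(\eps)$ is asymptotic to
one half of it, which is the first claim. Approximating each component by
an element of a maximal separated set, we see that the family in the
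second claim has at most $M(\eps/(2\sqrt d))^{md}$ elements.
\end{proof}

\subsection{Proof of Theorem \ref{thm:small}}

Take the constants of Lemma \ref{lem:unif} and choose
$\rho r_0<r_2<r_1<r_0$. Put
$$
W=U_{\rho r_0}\ \Subset\ V=U_{r_2}\ \Subset\ U=U_{r_1}\ \Subset\ U_{r_0},
$$
so that $\phi_i(U_{r_0})\subset W$. Let $\mathcal P$ be the set of psh
functions $u\not\equiv-\infty$ on $U$ which are bounded above. It is
stable under $u\mapsto u\circ\phi_w$. For $u\in\mathcal P$ define the
doubling index
$$
N(u)=\sup_Uu-\sup_Vu .
$$
By the maximum principle, $N(u)=0$ only if $u$ is constant.

We recall some standard facts \cite[Theorem 4.1.9]{hormander}. The family
$$
\mathcal K=\{u\in\mathcal P:\ \sup_Uu=0,\ \sup_Vu=-1\}
$$
is relatively compact in $L^1_{\rm loc}(U)$, and its limit points are
non-positive elements of $\mathcal P$. If $u_k\in\mathcal K$ converges to
$u\in\mathcal P$, then, for compact $E\subset U$ and open $G\subset U$,
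\begin{equation}\label{hartogs}
\limsup_k\,\sup_Eu_k\le\sup_Eu,\qquad
\liminf_k\,\sup_Gu_k\ge\sup_Gu .
\end{equation}
The first inequality is Hartogs' lemma. The second follows from the
sub-mean value property.

\begin{lemma}\label{lem:decay}
There are $n_0\ge1$, $b\ge1$ and a neighbourhood $\U$ of $\Phi^0$ such
that, for all $\Phi\in\U$ and $u\in\mathcal P$, some word $w$ with
$1\le|w|\le n_0$ satisfies
\begin{equation}\label{decay}
N(u\circ\phi_w)\le\tfrac12N(u),\qquad
\sup_U\,u\circ\phi_w\ge\sup_Uu-bN(u).
\end{equation}
\end{lemma}

\begin{proof}
The case of constant $u$ is trivial, so we may normalise $u$ to lie in
$\mathcal K$. Suppose that no choice of $n_0$ and $\U$ gives the first
inequality. Then there are $\Phi^k\to\Phi^0$ and $u_k\in\mathcal K$ such
that
\begin{equation}\label{contra}
\sup_{\phi^k_w(U)}u_k>\sup_{\phi^k_w(V)}u_k+\tfrac12
\qquad\text{whenever }1\le|w|\le k .
\end{equation}
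We may assume that $u_k\to u\in\mathcal P$ in $L^1_{\rm loc}(U)$, with
$u\le0$.

Fix a non-empty word $w$. The maps $\phi_w^k$ converge uniformly on
$U_{r_0}$ to the local biholomorphism $\phi^0_w$. So, for large $k$, the
sets $\phi^k_w(U)$ lie in a fixed compact subset of $\phi^0_w(U_{r_0})$,
and $\phi^k_w(V)$ contains the open set $\phi^0_w(W)$. Put
$S(w)=\sup\{u(z):z\in\phi^0_w(U_{r_0})\}$. From \eqref{hartogs} and
\eqref{contra} we get, for every letter $i$,
$$
S(w)\ \ge\ \sup_{\phi^0_w(W)}u+\tfrac12\ \ge\ S(wi)+\tfrac12 .
$$
Hence $S(w)\le-(|w|-1)/2$. By Lemma \ref{lem:unif}(b),
$$
\sup_{B(x,\sigma^nr_0)}u\le-\frac{n-1}2
\qquad\forall\ x\in\C_{\Phi^0},\quad\forall\ n\ge1 .
$$
Therefore, at every $x\in\C_{\Phi^0}$, the Lelong number of $u$ satisfies
$$
\nu(u,x)=\lim_{r\to0}\frac{\sup_{B(x,r)}u}{\log r}\ \ge\
\nu_0:=\frac1{2\log\sigma^{-1}}>0 .
$$
Siu's theorem \cite{siu} states that, for a psh function
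$u\not\equiv-\infty$ on a domain and $\nu_0>0$, the set
$\{z:\nu(u,z)\ge\nu_0\}$ is a complex analytic subset of that domain. This
set has empty interior, since $u=-\infty$ on it. Near a point of
$\C_{\Phi^0}$ it is thus contained in the zero set of a non-zero
holomorphic function. By Lemma \ref{lem:deg}, $\Phi^0$ is degenerate,
which is a contradiction.

We now have $n_0$ and $\U$. If $1\le|w|\le n_0$, then $\phi_w(U)$ is
contained in $W$ and contains a ball of radius $\sigma^{n_0}r_1$. Since
$\mathcal K$ is bounded in $L^1(W)$, the mean of $u\in\mathcal K$ on such
a ball is at least $-b$, for some constant $b\ge1$. This is the second
inequality.
\end{proof}

Let $\Phi\in\U$ and $u\in\mathcal P$. Repeated use of the lemma gives
non-empty words $w^1,w^2,\dots$ such that the functions
$u_j=u\circ\phi_{w^1\cdots w^j}$ satisfy
$$
N(u_j)\le2^{-j}N(u),\qquad \sup_Uu_j\ge\sup_Uu-2bN(u).
$$
The sets $\phi_{w^1\cdots w^j}(U)$ shrink to a point $x\in\C_\Phi$. As $u$
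is upper semicontinuous, $u(x)\ge\sup_Uu-2bN(u)$. In particular
$\sup_{\C_\Phi}u>-\infty$. With $\theta=1-1/(2b)$, we can rewrite the
inequality as
\begin{equation}\label{three}
\sup_Vu\le\theta\,\sup_Uu+(1-\theta)\sup_{\C_\Phi}u
\qquad\forall\ u\in\mathcal P .
\end{equation}

Assume now that $u\le0$. Let $M_n$ be the supremum of $u$ on
$\bigcup_{|w|=n}\phi_w(U)$, and let $M_\infty=\sup_{\C_\Phi}u$. Apply
\eqref{three} to each $u\circ\phi_w$ with $|w|=n$. Since
$\phi_i(U)\subset V$ and $\phi_w(\C_\Phi)\subset\C_\Phi$, we obtain
$M_{n+1}\le\theta M_n+(1-\theta)M_\infty$. As $M_0\le0$, it follows that
$$
M_n\le(1-\theta^n)M_\infty .
$$
Define $\alpha$ by $\sigma^\alpha=\theta$, and let
$C=(\sigma r_1)^{-\alpha}$. Let $z\in U$ and $\delta=\dist(z,\C_\Phi)$. If
$\delta=0$ or $\delta\ge r_1$, then \eqref{small} is trivial. Otherwise
choose $n\ge0$ with $\sigma^{n+1}r_1\le\delta<\sigma^nr_1$. By Lemma
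\ref{lem:unif}(b), $z\in\phi_w(U)$ for some word of length $n$. So
$u(z)\le M_n$, and \eqref{small} follows from $\theta^n\le C\delta^\alpha$.

A psh function on $\Com^d$ is bounded above on $U$. Hence $\C_\Phi$ is not
pluripolar for any $\Phi\in\U$, which gives the last assertion of the
theorem. \qed

\medskip

We record a consequence. Let $\Phi^0$ be non-degenerate and let
$0<\tau<1$. For $\Phi$ close to $\Phi^0$ we have
$C\disth(\C_\Phi,\C_{\Phi^0})^\alpha\le\tau$. Applying \eqref{small} to
$\log|f|$, we get
\begin{equation}\label{transfer}
\|f\|_{\C_{\Phi^0}}\le\|f\|_{\C_\Phi}^{1-\tau}
\end{equation}
for every scalar or vector valued holomorphic $f$ with $\|f\|_U\le1$.

\begin{lemma}\label{lem:cont}
The function $\kappa$ is continuous on $\IFS$.
\end{lemma}

\begin{proof}
It is upper semicontinuous and non-negative, and it vanishes at degenerate
IFS's. It remains to prove lower semicontinuity at a non-degenerate
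$\Phi^0$. By \eqref{transfer}, functions bounded by $1/2$ on $\Omega$
which are more than $\eps^{1-\tau}$ apart on $\C_{\Phi^0}$ are more than
$\eps$ apart on $\C_\Phi$. Lemma \ref{lem:entropy} gives
$\kappa(\Phi)\ge(1-\tau)^{d+1}\kappa(\Phi^0)$ for $\Phi$ close to
$\Phi^0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:stab}}

The first inequality is Lemma \ref{lem:unif}(d). For the second, we find a
well isolated piece of the Cantor set on which the perturbation is nearly
a translation, and we follow an extreme point of that piece.

Take $\U$ as in Lemma \ref{lem:unif} and Theorem \ref{thm:small}. Shrink
it so that $\|\Phi-\Psi\|_U\le\eta_0$ for all $\Phi,\Psi\in\U$, where
$\eta_0<1$ will be chosen in terms of the constants of these two
statements. Let $\eta=\|\Phi-\Psi\|_{\C_\Phi}\le\eta_0$. We may assume
that $\eta>0$. Choose $i$ and $x_0\in\C_\Phi$ such that $v=\psi_i-\phi_i$
satisfies $|v(x_0)|=\eta$, and put
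$$
t=(C\log\eta^{-1})^{-1/\alpha}.
$$
If $\eta_0$ is small, then $B(x_0,t)\subset U$. By \eqref{small} applied
to $\log|v|$, we have $|v|\le e\eta$ on this ball. The Schwarz lemma gives
$|v(z)-v(x_0)|\le4\eta|z-x_0|/t$ there. Therefore
\begin{equation}\label{translation}
|v(z)-v(x_0)|\le\eta/2\qquad\text{if }|z-x_0|\le t/8 .
\end{equation}

Let $n\ge1$ be the least integer with $\rho^n\diam A\le t/8$. Then
$n=O(\log\log\eta^{-1})$, so $\sigma^n$ is bounded below by a negative
power of $\log\eta^{-1}$. If $\eta_0$ is small, we thus have
\begin{equation}\label{gap}
g\sigma^{n+1}\ge2\eta .
\end{equation}
Let $w$ be the word of length $n$ with $x_0\in E:=\phi_w(\C_\Phi)$. Then
\eqref{translation} holds on $E$. Let $\xi=v(x_0)/\eta\in\R^d$, and choose
$y\in E$ maximising $\langle\phi_i(y),\xi\rangle$. For every $y'\in E$,
$$
|\psi_i(y)-\phi_i(y')|\ \ge\ \langle\psi_i(y)-\phi_i(y'),\xi\rangle
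\ \ge\ \langle v(y),\xi\rangle\ \ge\ \eta/2 .
$$
So $\psi_i(y)$ is at distance at least $\eta/2$ from
$\phi_i(E)=\phi_{iw}(\C_\Phi)$. It is within $\eta$ of $\phi_i(y)$, so by
Lemma \ref{lem:unif}(c) and \eqref{gap} it is at distance at least $\eta$
from the rest of $\C_\Phi$. Thus
$$
\dist(\psi_i(y),\C_\Phi)\ge\eta/2 .
$$
On the other hand, let $h=\disth(\C_\Phi,\C_\Psi)$. Since $y$ is within
$h$ of $\C_\Psi$, the point $\psi_i(y)$ is within $\rho h$ of $\C_\Psi$,
and hence within $(1+\rho)h$ of $\C_\Phi$. We conclude that
$\eta\le2(1+\rho)h\le4h$. \qed

\subsection{Proof of Theorem \ref{thm:main}}

{\bf Upper bounds.} Fix $\Phi\in\IFS$ and $\tau>0$. By upper
semicontinuity, there is a finite union $E$ of closed cubes of $\R^d$ with
rational vertices such that $\C_\Phi\subset E\subset A$ and
$\kappa(E,\Omega)<\kappa(\Phi)+\tau$. The set $E$ is not pluripolar, since
it contains a real cube. By Lemma \ref{lem:dilate}, there is an admissible
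polytope $\Omega'\Subset\Omega$ with rational vertices such that
$$
\kappa(E,\Omega')<\kappa(\Phi)+\tau .
$$
Choose a compact convex polytope $A'\subset A$, with rational vertices,
whose interior contains all the sets $\phi_i(A)$. Choose rational numbers
$Q>\|\Phi\|_{\Omega'}$ and $\rho<1$ such that $\|\phi_i'\|<\rho$ on $A$.

Let $\mathcal R$ be the set of tuples $\Pi=(\pi_1,\dots,\pi_m)$ of
polynomial maps with rational coefficients such that
$$
\pi_i(A')\subset A',\qquad \|\pi_i'\|\le\rho\ \text{ on }A',\qquad
\|\Pi\|_{\Omega'}\le Q .
$$
Membership in $\mathcal R$ is decidable, by Tarski's decision procedure
for the real field. So are the other inequalities between polynomial maps
tested below. Since $\Phi$ satisfies the three conditions strictly, it is
a limit in $X$ of elements of $\mathcal R$.

Given an integer $q$, run through $\mathcal R$ in a fixed computable
order. Keep $\Pi$ if its $\|\cdot\|_E$-distance to each tuple kept earlier
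exceeds $2^{-q}$. By Lemma \ref{lem:entropy}, the total number $J_q$ of
tuples kept satisfies
$$
\log_2J_q\le\big(\kappa(E,\Omega')+o(1)\big)(q\log2)^{d+1}.
$$
Every element of $\mathcal R$ is within $2^{-q}$ of a kept tuple on $E$.
So some kept $\Pi$ has $\|\Pi-\Phi\|_E\le2^{1-q}$. By \eqref{collage}, its
attractor in $A'$ is within Hausdorff distance $2^{1-q}/(1-\rho)$ of
$\C_\Phi$.

Consider the program which contains $E,\Omega',A',Q,\rho$, the integer
$q$, and the rank of this $\Pi$ among the kept tuples. It repeats the
enumeration until it reaches $\Pi$. It then outputs $\{\pi_w(x):|w|=n\}$,
where $x$ is a vertex of $A'$ and $\rho^n\diam A'\le2^{-q}$. This set is
within $O(2^{-q})$ of $\C_\Phi$, and the program has length at most
$\log_2J_q+O(\log q)$. Taking $q=\log_2\eps^{-1}+O(1)$, and then letting
$\tau\to0$, we obtain \eqref{main-1}.

Suppose now that $\Phi$ is degenerate. By Lemma \ref{lem:deg} and the
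implicit function theorem, $\C_\Phi$ is covered by the images of finitely
many analytic maps $\Gamma_j$ from $[-1,1]^{d-1}$ to the interior of $A'$.
Using small pieces, we may assume that $\Gamma_j$ and
$\phi_i\circ\Gamma_j$ are holomorphic in the polydisc of radius $2$.
Truncating their Taylor series, we approximate them within $2^{-q}$ by
polynomial maps $\tilde\Gamma_j$ and $\tilde F_{ij}$, given by
$O(q^{d-1})$ rational coefficients of $O(q)$ bits each. For large $q$,
$\tilde\Gamma_j$ maps the cube into $A'$, and
$|\phi_i\circ\tilde\Gamma_j-\tilde F_{ij}|\le2\cdot2^{-q}$ there. A
program containing these data can therefore find $\Pi\in\mathcal R$ such
that $|\pi_i\circ\tilde\Gamma_j-\tilde F_{ij}|\le3\cdot2^{-q}$ on the cube
for all $i,j$. Then $\|\Pi-\Phi\|_{\C_\Phi}\le5\cdot2^{-q}$, and the
program ends as before. Its length is $O(q^d)$.

\medskip

\noindent{\bf Lower bound.} We need two lemmas on the measure $\proba$.

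\begin{lemma}\label{lem:nondeg}
Almost every $\Phi\in\IFS$ is non-degenerate.
\end{lemma}

\begin{proof}
Call a real $d\times d$ matrix \emph{free} if its eigenvalues
$\lambda=(\lambda_1,\dots,\lambda_d)$ are such that the monomials
$\lambda^\beta$, $\beta\in\{0,1,2,\dots\}^d$, are pairwise distinct. For
$\beta\ne\beta'$, the product of $\lambda^\beta-\lambda^{\beta'}$ over all
orderings of the eigenvalues is a polynomial in the entries. It does not
vanish at a diagonal matrix with distinct prime entries. Hence almost
every matrix is free.

Let $p\in A$ be the fixed point of $\phi_1$. We first show that
$\phi_1'(p)$ is almost surely free. Choose the basis $(e_j)$ so that its
first $d+1$ elements span the affine functions. Then
$\phi_1(x)=v+Mx+R(x)$, where $(v,M)$ has a density and is independent of
the random map $R$. For fixed $R$, consider the smooth map
$$
(p,T)\longmapsto(v,M),\qquad M=T-R'(p),\quad v=p-Mp-R(p),
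$$
between spaces of the same dimension. The pairs $(v,M)$ for which $\phi_1$
has a fixed point in $A$ with non-free derivative form the image of the
null set $A\times\{T\text{ not free}\}$. They therefore form a null set.

Now fix $\phi_1$, the first map of some element of $\IFS$, with
$\phi_1'(p)$ free. Its eigenvalues are distinct and non-resonant, and
$0<|\lambda_j|<1$. By Poincar\'e's linearisation theorem \cite{arnold},
there are holomorphic coordinates $h=(h_1,\dots,h_d)$ near $p$ with
$h(p)=0$ and $h_j\circ\phi_1=\lambda_jh_j$. The formula
$h_j=\lambda_j^{-n}h_j\circ\phi_1^n$ extends them to some $U_r$. The zeros
of $h_1\cdots h_d$ in $A$ form a Lebesgue null set. Given $\phi_1$, the
point $y=\phi_2(p)$ is a Gaussian vector with a density. So, almost surely
on $\IFS$, we have $h_j(y)\ne0$ for all $j$.

We claim that $\Phi$ is then non-degenerate. Let $f$ be analytic on a
connected neighbourhood of $A$ and vanish on $\C_\Phi$. Write
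$f=\sum_\beta c_\beta h^\beta$ near $p$. The points $\phi_1^n(y)$ lie in
$\C_\Phi$ and tend to $p$. Hence, for $n_1$ large, the numbers
$b_\beta=c_\beta h(y)^\beta\lambda^{n_1\beta}$ are absolutely summable and
$$
\sum_\beta b_\beta(\lambda^\beta)^n=f\big(\phi_1^{n_1+n}(y)\big)=0
\qquad\forall\ n\ge0 .
$$
The function $\sum_\beta b_\beta/(1-\lambda^\beta\zeta)$ is meromorphic in
$\zeta\in\Com$, because $\lambda^\beta\to0$. It vanishes for $|\zeta|<1$,
so all its residues vanish. As the $\lambda^\beta$ are distinct, every
$b_\beta$ is zero, and $f\equiv0$.

The degenerate IFS's form a closed subset of $\IFS$ by Theorem
\ref{thm:small}, so Fubini's theorem applies and the lemma follows.
\end{proof}

\begin{lemma}\label{lem:ball}
If $E\subset A$ is compact and not pluripolar, then
$$
\sup_{\Psi\in X}\ \proba\{\Phi:\|\Phi-\Psi\|_E\le\eps\}\le
2^{-(\kappa(E,\Omega)-o(1))L^{d+1}} .
$$
\end{lemma}

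\begin{proof}
We use the argument of Kuelbs and Li \cite{KL}. Take $M(2\eps)$ functions
$f_k\in\Hol(\Omega)$, bounded by $1$, at mutual distances greater than
$2\eps$ on $E$. The events $\|Z-f_k\|_E\le\eps$ are disjoint, and
$\|f_k\|_H^2\le{\rm vol}(\Omega)$. By the Cameron--Martin formula and
symmetry, each of them has probability at least
$e^{-{\rm vol}(\Omega)/2}\Pr(\|Z\|_E\le\eps)$. Together with Anderson's
inequality, this gives for every $f\in\Hol(\Omega)$
$$
\Pr(\|Z-f\|_E\le\eps)\le\Pr(\|Z\|_E\le\eps)\le
\frac{e^{{\rm vol}(\Omega)/2}}{M(2\eps)} .
$$
We multiply over the $md$ independent components and apply Lemma
\ref{lem:entropy}.
\end{proof}

Fix a non-degenerate $\Phi^0$ and $0<\tau<1$, and put
$\kappa_0=\kappa(\Phi^0)>0$. Let $\U$ be an open neighbourhood of $\Phi^0$
on which \eqref{stab} and \eqref{transfer} hold. We also require that
$\|\Phi-\Psi\|_U\le1$ and $\kappa(\Phi)\le(1+\tau)\kappa_0$ for all
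$\Phi,\Psi\in\U$.

Let $F$ be a compact set. If $\Phi,\Psi\in\U$ and both $\C_\Phi$ and
$\C_\Psi$ are within Hausdorff distance $\eps$ of $F$, then
$\|\Phi-\Psi\|_{\C_\Phi}\le8\eps$ by \eqref{stab}. By \eqref{transfer},
$$
\|\Phi-\Psi\|_{\C_{\Phi^0}}\le(8\eps)^{1-\tau}.
$$
The set $\C_{\Phi^0}$ is not random, so Lemma \ref{lem:ball} applies to
it. We obtain, uniformly in $F$,
\begin{equation}\label{hball}
\proba\{\Phi\in\U:\disth(\C_\Phi,F)\le\eps\}\le
2^{-((1-\tau)^{d+1}\kappa_0-o(1))L^{d+1}} .
\end{equation}

We now count programs, as in \cite{BCC}. For an integer $q$, put
$\ell_q=(1-\tau)^{d+2}\kappa_0\,q^{d+1}$. There are fewer than
$2^{\ell_q+1}$ programs of length at most $\ell_q$. Hence
$$
\proba\{\Phi\in\U:\Delta(\C_\Phi,e^{-q})\le\ell_q\}\le
2^{-(\tau(1-\tau)^{d+1}\kappa_0-o(1))q^{d+1}},
$$
which is summable in $q$. By the Borel--Cantelli lemma and the
monotonicity of $\Delta$ in $\eps$, almost every $\Phi\in\U$ satisfies
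$$
\liminf_{\eps\to0}\frac{\Delta(\C_\Phi,\eps)}{L^{d+1}}\ \ge\
(1-\tau)^{d+2}\kappa_0\ \ge\ \frac{(1-\tau)^{d+2}}{1+\tau}\,\kappa(\Phi).
$$
Since $X$ is separable and metrisable, countably many such sets $\U$ cover
the non-degenerate IFS's. Let $\tau\to0$ along a sequence. With Lemma
\ref{lem:nondeg} and \eqref{main-1}, this proves \eqref{main-2}.

\medskip

\noindent{\bf Residual behaviour.} For $k\ge2$, let $\mathcal G_k$ be the
set of $\Phi\in\IFS$ such that
$\Delta(\C_\Phi,\eps)>(\kappa(\Phi)-1/k)L^{d+1}$ for some $\eps<1/k$. If
$\Phi$ satisfies \eqref{main-2}, we can choose $\eps<1/k$ with
$\Delta(\C_\Phi,2\eps)>(\kappa(\Phi)-1/(2k))L^{d+1}$. For $\Psi$ near
$\Phi$ we have $\Delta(\C_\Psi,\eps)\ge\Delta(\C_\Phi,2\eps)$. By Lemma
\ref{lem:cont}, $\Phi$ is an interior point of $\mathcal G_k$. Sets of
full measure are dense, so $\mathcal G_k$ has dense interior.

The set of $\Phi\in\IFS$ such that $\Delta(\C_\Phi,\eps)<L^{d+1}/k$ for
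some $\eps<1/k$ is open. It is dense, since it contains the polynomial
IFS's with rational coefficients, for which $\Delta\preccurlyeq\log L$.
The non-degenerate IFS's also form a dense open set. The intersection of
all these sets is residual and has the stated properties. \qed

\subsection{Proof of Theorem \ref{thm:count}}

Let $\kappa_*=\sup_\F\kappa$ and $0<\tau<1$. The closure of $\F$ is compact
by Montel's theorem. By Lemma \ref{lem:cont}, $\kappa_*$ is finite and
bounds $\kappa$ on this closure.

We can therefore cover $\F$ by finitely many neighbourhoods $\U$ as in
Lemma \ref{lem:unif}, each with the following property. All the sets
$\C_\Phi$, $\Phi\in\U$, lie in one finite union of cubes $E\subset A$ with
$\kappa(E,\Omega)\le\kappa_*+\tau$. If $\Phi,\Psi\in\U$ and
$\disth(\C_\Phi,\C_\Psi)>\eps$, then $\|\Phi-\Psi\|_E>(1-\rho)\eps$. Lemma
\ref{lem:entropy} gives
$$
\log_2\mathcal N(\eps)\le(\kappa_*+\tau+o(1))L^{d+1}.
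$$

For the lower bound we use a Gaussian measure on a slightly larger domain.
Take $\Phi\in\F$ with $\kappa(\Phi)>\kappa_*-\tau$. For $t>1$, the tuple
$z\mapsto\Phi(x_*+(z-x_*)/t)$ is holomorphic on $\Omega_t$ and bounded by
$\|\Phi\|_\Omega$, and it tends to $\Phi$ in $X$ as $t\to1$. Let
$\mathcal W_t$ be the set of $\Psi\in\IFS(\Omega_t)$ whose restriction to
$\Omega$ lies in $\F$ and for which
$\kappa(\C_\Psi,\Omega)>\kappa_*-\tau$. This set is non-empty for $t$
close to $1$, and it is open because $\Omega\Subset\Omega_t$. By Lemma
\ref{lem:nondeg}, applied in $\Omega_t$, it contains a non-degenerate
$\Psi^0$. In particular $\kappa_*>0$.

Apply \eqref{hball} in $\IFS(\Omega_t)$, to a neighbourhood
$\U\subset\mathcal W_t$ of $\Psi^0$. This neighbourhood has positive
measure, and its Cantor sets are covered by $\mathcal N(\eps)$ closed
Hausdorff balls of radius $\eps$. With Lemma \ref{lem:dilate}, we get
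\begin{align*}
\liminf_{\eps\to0}\frac{\log_2\mathcal N(\eps)}{L^{d+1}}
&\ge(1-\tau)^{d+1}\,\kappa(\C_{\Psi^0},\Omega_t)\\
&\ge(1-\tau)^{d+1}\Big(\frac{1-t_0}{t-t_0}\Big)^d(\kappa_*-\tau).
\end{align*}
Letting $t\to1$ and then $\tau\to0$ completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:thin}}

We compare the capacity with the conductance of a tree, in the spirit of
\cite{BP}. Let $G_\Omega$ be the Green function of $\Omega$, so that
$G_\Omega(x,y)=-\log|x-y|+O(1)$ on $A\times A$. It is classical
\cite[Section II.5]{ST} that, in our normalisation,
$$
\capa(\C_\Phi,\Omega)=\frac{2\pi}{\mathcal E},\qquad
\mathcal E=\inf_\mu\iint G_\Omega\,d\mu\,d\mu ,
$$
where $\mu$ ranges over the probability measures on $\C_\Phi$. Thus
$\kappa(\Phi)=m/(2\mathcal E\log2)$.

For $x\ne y$ in $\C_\Phi$, let $w=w_1\dots w_n$ be the longest word,
possibly empty, such that $x,y\in\phi_w(\C_\Phi)$. Put
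$T(x,y)=a_{w_1}+\dots+a_{w_n}$, and $T(x,x)=\infty$. The preimages of $x$
and $y$ under $\phi_w$ are at a distance between $1/K$ and $\diam A$. By
the mean value theorem,
$$
|G_\Omega(x,y)-T(x,y)|\le n\log K+O(1)\le\frac{\log K}{a}\,T(x,y)+O(1).
$$
Hence
$$
\mathcal E=(1+O(1/a))\,R+O(1),\qquad R=\inf_\mu\iint T\,d\mu\,d\mu .
$$
The uniform Bernoulli measure shows that $R$ is finite. The probability
measures on $\C_\Phi$ are exactly the sums $\mu=\sum_ip_i(\phi_i)_*\mu_i$,
where $(p_i)$ is a probability vector and the $\mu_i$ are probability
measures on $\C_\Phi$. For such a sum,
$$
\iint T\,d\mu\,d\mu=\sum_ip_i^2\Big(a_i+\iint T\,d\mu_i\,d\mu_i\Big).
$$
Taking the infimum, we find
$$
R=\min_{(p_i)}\sum_ip_i^2(a_i+R)=\Big(\sum_i\frac1{a_i+R}\Big)^{-1}.
$$
So $1/R$ solves \eqref{electric}, that is, $R=1/c$. The same identity
gives $R\ge a/m$. Therefore $\mathcal E=(1+O(1/a))/c$, and the theorem
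follows. \qed

\end{document}
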